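\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\defeq{\triangleq}
\def\w{\bm{w}}
\def\bv{\bm{v}}
\def\bd{\bm{d}}
\def\bc{\bm{c}}
\def\be{\bm{e}}
\def\bn{\bm{n}}
\def\bx{\bm{x}}
\def\mF{\mathcal{F}}
\def\mI{\mathcal{I}}
\def\mH{\mathcal{H}}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{On the Learning Behavior of Adaptive Networks Without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Sayed showed that the learning curve of every agent in an adaptive network follows that of a centralized recursion, even if only the aggregate of the local updates is strongly monotone. Their step-size condition is exponentially small in the number $N$ of agents, and later conditions are proportional to the spectral gap of the combination matrix. We prove that diffusion strategies need no spectral gap. The step-size range and the deviation of each agent are governed by a discrepancy $\tau$, which measures how unevenly an agent accumulates weight on the data of the others. The bounds hold at all times, for all irreducible left-stochastic policies and nonlinear updates, with numerical constants. Converse results show that, at any fixed large condition number, the step-size range and the steady-state error have the optimal order on \emph{every} network. On the directed ring, the step-size improves from the spectral-gap scaling $N^{-2}$ to $N^{-1}$, and the time needed to attain centralized performance improves from $N^5$ to $N^3$, up to logarithms. The proof uses an energy function that contracts whether or not the agents agree.
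\end{abstract}

\section{INTRODUCTION}

The agents of an adaptive network solve a common estimation or optimization problem by alternating between two operations: they adapt to their own streaming data, and they combine their iterates with those of their neighbors. A single agent may be unable to identify the solution, and its own update may even be unstable. The question is when cooperation makes every agent behave like a centralized learner.

Chen and Sayed \cite[Theorem 5]{CS15} answered this question for small constant step-sizes. They proved that the mean-square error (MSE) of each agent differs from the squared error of a centralized reference recursion by at most
\begin{equation}\label{eq:old}
(\text{terms due to initial disagreement})+\gamma_c^i\,O(\mu^{1/2})+O(\mu).
\end{equation}
Here $\mu$ is the largest step-size and $\gamma_c$ is the contraction factor of the reference recursion. In their description the agents first reach agreement, at a rate set by the second eigenvalue $\lambda_2(A)$ of the combination matrix, and then move together towards the solution. Their step-size condition carries the factor $((1-|\lambda_2(A)|)/2)^{2N}$, and the constants in \eqref{eq:old} depend on a Jordan basis of $A$.

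We address three questions: (i) how large can the step-size be? (ii) which property of the network determines the deviation from the reference? and (iii) must agreement be faster than learning? For diffusion strategies, the answer to (iii) is no. What matters is that each agent receives information from all the others in the right proportions \emph{over time}. On a directed network this can happen long before the agents agree. One number $\tau$ quantifies this property, and it answers both (i) and (ii).

\medskip\noindent{\bf Notation}.
Random quantities are in boldface. We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_\infty$ for the maximum absolute row sum, $X(k,\cdot)$ for the $k$th row of $X$, and $\succeq$ for entrywise inequality. An $N\times N$ matrix acts blockwise on $x=\mathrm{col}\{x_1,\ldots,x_N\}$, $x_k\in\R^M$. A vector of $\R^M$ that is added to a block vector is added to every block. We set
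\[
\nrm{\bx}\defeq\max_k\big(\E\|\bx_k\|^2\big)^{1/2},\qquad\text{so that}\qquad \nrm{X\bx}\le\|X\|_\infty\nrm{\bx},
\]
and use the same symbol for a single block.

\section{PROBLEM FORMULATION}

\subsection{Distributed Strategies}

We study the class of strategies of \cite{CS15}. Starting from deterministic values $w_{k,0}\in\R^M$, agent $k$ computes
\begin{equation}\label{eq:alg}
\bm\phi_{k,i-1}=\sum_l a_{1,lk}\w_{l,i-1},\quad
\bm\psi_{k,i}=\sum_l a_{0,lk}\bm\phi_{l,i-1}-\mu_k\hat{\bm s}_{k,i}(\bm\phi_{k,i-1}),\quad
\w_{k,i}=\sum_l a_{2,lk}\bm\psi_{l,i}.
\end{equation}
The matrices $A_j=[a_{j,lk}]$ are nonnegative and left-stochastic. The step-sizes are $\mu_k=\mu\beta_k$, with $\mu>0$ and $0\le\beta_k\le1$. We call \eqref{eq:alg} a \emph{diffusion} strategy if $A_0=I$. This includes adapt-then-combine (ATC, $A_1=I$) and combine-then-adapt ($A_2=I$). The \emph{consensus} strategy has $A_1=A_2=I$.

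\subsection{Relation to Prior Work}

If every local cost is strongly convex, deterministic diffusion with a small step-size is a contraction for any combination matrix \cite{CS13}. The network restricts the step-size when only the aggregate is well behaved. For deterministic gradient updates on undirected graphs, Choi and Kim \cite{CK} proved boundedness for step-sizes proportional to $1-|\lambda_2(A)|$. Choi \cite{Choi} found an instance-dependent threshold from the convexity of a penalized cost. That approach requires gradients and a symmetric matrix.

For stochastic gradients, the bounds of Koloskova \emph{et al.} \cite{Kol} use step-sizes proportional to the spectral gap, and their heterogeneity term grows as its inverse square. Pu, Olshevsky and Paschalidis \cite{POP} showed that the time needed to attain the centralized rate is of order $N/\mathrm{gap}^2$ in the worst case. For symmetric matrices, Vogels, Hendrikx and Jaggi \cite{VHJ} and Takezawa, Koloskova and Stich \cite{TKS} refined the effect of noise by using the whole spectrum. The quantity $K_2$ below is a per-agent analogue of theirs. For symmetric matrices and strongly convex local costs, Larsson and Michelusi \cite{LM} and Versini, Mangold and Dieuleveut \cite{VMD} express the bias through the pseudo-inverse of $I-A$, which is the closest precursor of $\tau$. Alghunaim, Cai and Sayed \cite{ACS} treat complex spectra, including the directed ring, for gradient tracking. Their step-size is still controlled by the decay of disagreement. We know of no earlier result that handles non-monotone local updates on general networks when learning is faster than agreement.

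Several of our tools have a history. Correcting a Lyapunov function by the solution of a Poisson equation is classical for a single recursion with Markovian noise \cite{BMP,KY}; see \cite{HM,LXZ} for recent versions. Moreau envelopes were used as Lyapunov functions in \cite{CMSS}. That time averages of a nonreversible chain can converge well before the chain mixes is discussed in \cite{ALW,Cha}. These results do not apply directly to \eqref{eq:alg}, because an agent averages many iterates before it applies a nonlinear map. We resolve this by placing the correction in a dual variable. The construction borrows from the perturbed test functions of Evans \cite{Ev} and the sup--inf regularization of Lasry and Lions \cite{LL}.

\section{MODELING ASSUMPTIONS}

The following assumptions are in force throughout. They are Assumptions 1--4 of \cite{CS15}, with primitivity relaxed to irreducibility.

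\begin{assumption}[Network]\label{as:net}
The matrix $A\defeq A_1A_0A_2$ is irreducible.
\end{assumption}

Let $\theta$ be the probability vector with $A\theta=\theta$, and let $\pi\defeq A_2\theta$ and $p_k\defeq\pi_k\beta_k$. Let $\mF_i$ be generated by the iterates up to time $i$.

\begin{assumption}[Randomness]\label{as:noise}
There are deterministic maps $s_k$ and constants $\alpha,\sigma_v\ge0$ such that, for $\mF_{i-1}$-measurable $\w$,
\[
\E[\hat{\bm s}_{k,i}(\w)\mid\mF_{i-1}]=s_k(\w),\qquad
\E[\|\hat{\bm s}_{k,i}(\w)-s_k(\w)\|^2\mid\mF_{i-1}]\le\alpha\|\w\|^2+\sigma_v^2.
\]
\end{assumption}

\begin{assumption}[Lipschitz updates]\label{as:lip}
Each $s_k$ is $\lambda_U$-Lipschitz.
\end{assumption}

\begin{assumption}[Aggregate monotonicity]\label{as:mono}
For some $\lambda_L>0$ and all $x,y\in\R^M$,
\[
(x-y)^T\sum_kp_k[s_k(x)-s_k(y)]\ge\lambda_L\|x-y\|^2.
\]
\end{assumption}

The maps $s_k$ need not be gradients, monotone, or differentiable. The noise may be correlated across agents. We write $\kappa\defeq\lambda_U/\lambda_L\ge1$ and
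\[
P\defeq A^T,\qquad Q\defeq A_2^T,\qquad S\defeq A_0^T,\qquad R\defeq A_1^T.
\]
These matrices are row-stochastic, with $P=QSR$, $\theta^TQ=\pi^T$ and $\pi^TSR=\theta^T$.

\begin{definition}[Discrepancy]
Let $B_t\defeq P^tQ-\one\pi^T$ and $C_i\defeq\sum_{t=0}^{i-1}B_t$, and define
\[
\tau\defeq\sup_{i\ge0}\|C_i\|_\infty,\qquad \bar\tau\defeq\sum_{t\ge0}\|B_t\|_\infty .
\]
Let $a\in[0,1]$ be the largest number with $P\succeq aQR$. If $a>0$, set $T\defeq\tau+1/a$.
\end{definition}

For diffusion, $a=1$ and $T=1+\tau$. In general, $a\ge\min_ka_{0,kk}$. The entry $C_i(k,l)$ is the total weight that agent $k$ has given to the updates of agent $l$ after $i$ steps, minus the ideal weight $i\pi_l$. We will use the identities
\begin{equation}\label{eq:C}
C_0=0,\qquad C_i=PC_{i-1}+Q-\one\pi^T,\qquad \theta^TB_t=0,\qquad P^{t+1}-\one\theta^T=B_tSR.
\end{equation}
The number $\bar\tau\ge\tau$ measures the time to agreement. It is finite for primitive $A$ and infinite for periodic $A$. In contrast, $\tau$ benefits from cancellation over time and is always finite.

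\begin{lemma}[Size of the discrepancy]\label{lem:tau}
\begin{enumerate}
\item If the Markov chain $P$ reaches some fixed state in expected time at most $h$ from every start, then $\tau\le4h$.
\item For every $n\ge1$, $\ \tau\le\tau\|C_n\|_\infty/n+2\max_{t\le n}\|C_t\|_\infty$.
\item If $A$ is doubly stochastic with second singular value $\varsigma<1$, then $\bar\tau\le(3+\log N)/(1-\varsigma)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:tau}.\end{IEEEproof}

If $n$ is the first positive integer with $\|C_n\|_\infty\le n/2$, then $n\le2\tau+1$, and part 2 gives $\tau\le8n$. Thus $1+\tau$ has the order of a Ces\`aro mixing time.

\begin{example}[Directed ring]\label{ex:ring}
Consider ATC diffusion in which each agent gives weight $1/2$ to itself and $1/2$ to its predecessor on a cycle. Then $|\lambda_2(A)|=\cos(\pi/N)$, so the inverse spectral gap is of order $N^2$. However,
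\[
N/2-1\le\tau\le8N.
\]
The upper bound is Lemma \ref{lem:tau} with $h=2(N-1)$. For the lower bound, a row of $\sum_{t<i}P^tQ$ has at most $i+1$ nonzero entries. Hence $\|C_i\|_\infty\ge2i(1-(i+1)/N)$, and we take $i=\lfloor N/2\rfloor$.
\end{example}

\section{Learning Behavior}

\subsection{Overview of Main Results}

Put $f_k\defeq\beta_ks_k$ and $\bar f\defeq\sum_k\pi_kf_k=\sum_kp_ks_k$. All these maps are $\lambda_U$-Lipschitz. The reference recursion of \cite{CS15} is
\begin{equation}\label{eq:ref}
\bar w_{c,i}=\bar w_{c,i-1}-\mu\bar f(\bar w_{c,i-1}),\qquad \bar w_{c,0}=\sum_k\theta_kw_{k,0}.
\end{equation}
Let $w^o$ be the unique zero of $\bar f$, and let $\tilde\w_{k,i}\defeq w^o-\w_{k,i}$ and $\tilde w_{c,i}\defeq w^o-\bar w_{c,i}$. The heterogeneity, the initial error and the noise level are
\[
\zeta\defeq\max_k\|f_k(w^o)\|,\qquad r_0\defeq\max_k\|\tilde w_{k,0}\|,\qquad
\sigma\defeq\sup_{k,i}\nrm{\hat{\bm s}_{k,i}(\bm\phi_{k,i-1})-s_k(\bm\phi_{k,i-1})}.
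\]
If $\alpha=0$, then $\sigma\le\sigma_v$. For $\alpha>0$, a bound on $\sigma$ is part of our conclusions. Our step-size condition is
\begin{equation}\label{eq:step}
\mu\le\frac{\lambda_L}{100\,(\lambda_U^2T+\alpha)}.
\end{equation}

The first conclusion (Theorem \ref{thm:main}) is that, under \eqref{eq:step} and after a common initialization,
\[
\big(\E\|\w_{k,i}-\bar w_{c,i}\|^2\big)^{1/2}\le2\sigma\sqrt{\mu/\lambda_L}+5\kappa\mu\tau\big(\zeta+4\lambda_Ur_0(1-\mu\lambda_L/2)^i\big)
\]
for all $k$ and $i$. The theorem also covers arbitrary initial values. Theorem \ref{thm:general} treats the strategies of \cite{CS15} that have $a=0$.

The second conclusion (Theorem \ref{thm:stoch}) compares each agent with a centralized \emph{stochastic} recursion. It gives the $N$-fold reduction of uncorrelated noise, and it removes the $\mu^{1/2}$ term from \eqref{eq:old} when $\bar f$ is smooth.

The third conclusion (Theorem \ref{thm:lower}) is a converse. For diffusion, $1+\tau$ cannot be replaced in \eqref{eq:step}, nor $\tau$ in the error bound, by a quantity of smaller order on any family of networks.

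\section{Study of Error Dynamics}

\subsection{Error Quantities}

Let $f(x)\defeq\mathrm{col}\{f_k(x_k)\}$ for a block vector $x$, and $f(c)\defeq\mathrm{col}\{f_k(c)\}$ for $c\in\R^M$. With $\bv_{k,i}\defeq\beta_k[\hat{\bm s}_{k,i}(\bm\phi_{k,i-1})-s_k(\bm\phi_{k,i-1})]$, strategy \eqref{eq:alg} reads
\begin{equation}\label{eq:global}
\w_i=P\w_{i-1}-\mu Q[f(R\w_{i-1})+\bv_i].
\end{equation}
By induction, all iterates are square-integrable. By \eqref{eq:global}, $Q\bv_i$ and $\pi^T\bv_i=\theta^TQ\bv_i$ are $\mF_i$-measurable.

We measure the iterates against several paths $\bc_i\in\R^M$. In each case the deviation obeys a recursion of the form
\begin{equation}\label{eq:d}
\bd_i=P\bd_{i-1}-\mu\big[Qf(\bc_{i-1}+R\bd_{i-1})-\bar f(\bc_{i-1})\big]+\bn_i+\be_i,\qquad \E[\bn_i\mid\mF_{i-1}]=0,
\end{equation}
where all processes are adapted and square-integrable. For example, if $\bc_i=w^o$ or $\bc_i=\bar w_{c,i}$, then $\bd_i=\w_i-\bc_i$ satisfies \eqref{eq:d} with $\bn_i=-\mu Q\bv_i$ and $\be_i=0$.

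\subsection{Energy Functions}

We do not split $\bd_i$ into a centroid and a disagreement. Instead, each agent receives its own energy function. Let $\mathcal U_\epsilon$ be the set of $\epsilon$-Lipschitz maps $u:\R^M\to\R^M$ with $u(0)=0$, where $0\le\epsilon\le1/50$.

\begin{definition}[Corrected energies]
For $u\in\mathcal U_\epsilon$, let
\begin{align*}
\Psi_u(z,y)&\defeq2y^T(z+u(y))-\|y\|^2,\qquad V_u(z)\defeq\max_y\Psi_u(z,y),\\
W_u(x)&\defeq\tfrac12\min_{z+z'=2x}\big\{V_u(z)+\|z'\|^2\big\}.
\end{align*}
A minimizing pair $(z,z')$ is called an optimal split of $x$.
\end{definition}

For $u=0$, both energies are the squared norm. Since $\Psi_u(z,y)$ is affine in the pair $(z,u)$, the energy $V$ does not increase when iterates and corrections are averaged together. The split sends the drift to $z$ and the noise to $z'$, where the energy is exactly quadratic. Appendix \ref{app:energy} collects the properties of these functions. The central fact is a one-step contraction.

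\begin{lemma}[Energy contraction]\label{lem:contr}
Suppose $a>0$ and \eqref{eq:step} holds. Let $g_1,\ldots,g_N$ be $\lambda_U$-Lipschitz maps with $g_l(0)=0$ and $y^T\sum_l\pi_lg_l(y)\ge\lambda_L\|y\|^2$ for all $y$. Fix $i\ge1$, and set
\[
u_k\defeq2\mu\sum_lC_{i-1}(k,l)g_l,\qquad u_k^+\defeq2\mu\sum_lC_i(k,l)g_l,\qquad x^+\defeq Px-\mu Qg(Rx).
\]
Then, for every block vector $x$ and every $k$,
\[
W_{u_k^+}(x_k^+)\le(1-\mu\lambda_L)\sum_lP(k,l)\,W_{u_l}(x_l).
\]
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:contr}.\end{IEEEproof}

To state its consequence for \eqref{eq:d}, let $\rho\defeq1-\mu\lambda_L/2$ and
\begin{equation}\label{eq:I}
\Delta_j\defeq\nrm{P^j\bd_0},\qquad
\mI_i\defeq\min\Big\{2\rho^i\Delta_0,\ \ \Delta_i+2\mu\lambda_U\sum_{j=1}^i\rho^{i-j}\Delta_{j-1}\Big\}.
\end{equation}

\begin{lemma}[Response to perturbations]\label{lem:pert}
Suppose $a>0$, and \eqref{eq:step} and \eqref{eq:d} hold. Let $G_j\defeq\nrm{f(\bc_j)}$, and suppose $\nrm{\bn_j}\le\nu$ for $1\le j\le i$. Then
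\begin{equation}\label{eq:pert}
\nrm{\bd_i}\le\mI_i+\frac{2\nu}{\sqrt{\mu\lambda_L}}+\mu\tau G_i
+2\sum_{j=1}^i\rho^{i-j}\Big[\nrm{\be_j}+\mu\tau\lambda_U\big(\mu G_{j-1}+3\nrm{\bc_j-\bc_{j-1}}\big)\Big].
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:pert}.\end{IEEEproof}

\section{Transient Analysis}

\subsection{Limit Point}

We recall the facts about \eqref{eq:ref} established in \cite[Theorems 1 and 2]{CS15}. Expanding the square and using Assumptions \ref{as:lip} and \ref{as:mono} shows that $x\mapsto x-\mu\bar f(x)$ is Lipschitz with constant
\[
\gamma_c\defeq1-\mu\lambda_L+\tfrac12\mu^2\|p\|_1^2\lambda_U^2.
\]
Hence $w^o$ exists, it is unique, and $\|\tilde w_{c,i}\|\le\gamma_c^i\|\tilde w_{c,0}\|$. Under \eqref{eq:step} we have $\gamma_c\le1-0.995\mu\lambda_L$, so that
\begin{equation}\label{eq:sums}
\sum_{j=1}^i\rho^{i-j}\le\frac2{\mu\lambda_L},\qquad
\sum_{j=1}^i\rho^{i-j}\gamma_c^{j-1}\le\frac{\rho^i}{\rho-\gamma_c}\le\frac{2.1\rho^i}{\mu\lambda_L}.
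\end{equation}

\subsection{Mean-Square Stability and Learning Curves}

In the theorems below, $\Delta_i$ and $\mI_i$ are given by \eqref{eq:I} with $\bd_0=w_0-\bar w_{c,0}$. They vanish after a common initialization. We also set
\[
\mH_i\defeq5\kappa\mu\tau\big(\zeta+4\lambda_U\|\tilde w_{c,0}\|\rho^i\big),\qquad
\sigma_0\defeq\sigma_v+\sqrt\alpha\,\big(\|w^o\|+r_0+\zeta/\lambda_U\big).
\]

\begin{theorem}[Learning behavior without a spectral gap]\label{thm:main}
Suppose $a>0$, as is the case for every diffusion strategy, and let \eqref{eq:step} hold. Then $\sigma\le4\sigma_0$ and, for all $k$ and all $i\ge0$,
\begin{align}
\big(\E\|\w_{k,i}-\bar w_{c,i}\|^2\big)^{1/2}&\le\delta_i\defeq\mI_i+\mH_i+2\sigma\sqrt{\mu/\lambda_L},\label{eq:main1}\\
\big|\E\|\tilde\w_{k,i}\|^2-\|\tilde w_{c,i}\|^2\big|&\le2\gamma_c^i\|\tilde w_{c,0}\|\,\delta_i+\delta_i^2.\label{eq:main2}
\end{align}
\end{theorem}
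\begin{IEEEproof}See Appendix \ref{app:main}.\end{IEEEproof}

For a fixed primitive $A$ we have $\mI_i\le\Delta_i+O(\mu)$. The right side of \eqref{eq:main2} is then at most
\[
2\Delta_i^2+2\|\tilde w_{c,0}\|\Delta_i+\gamma_c^iO(\mu^{1/2})+O(\mu).
\]
This is \eqref{eq:old}, with the exact disagreement under pure averaging in place of its Jordan-form estimate. If $a$ is zero or very small, the time to agreement can be used instead.

\begin{theorem}[Arbitrary $A_0$]\label{thm:general}
Suppose $A$ is primitive and \eqref{eq:step} holds with $\bar T\defeq1+\bar\tau$ in place of $T$. Then the conclusions of Theorem \ref{thm:main} hold for any $a\ge0$, with $\delta_i$ increased by $28\kappa\mu\bar T(\zeta+\lambda_Ur_0)+2\sigma\sqrt{\mu/\lambda_L}$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:main}.\end{IEEEproof}

\subsection{Comparison With a Centralized Stochastic Recursion}

Consider the centralized recursion driven by the aggregate noise of the agents:
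\[
\hat\w_i=\hat\w_{i-1}-\mu\bar f(\hat\w_{i-1})-\mu\pi^T\bv_i,\qquad\hat\w_0=\bar w_{c,0}.
\]
Take $q=1$ in general. If $\E\,\bv_{k,i}^T\bv_{l,i}=0$ for all $i$ and $k\ne l$, one may take $q=2$. Define
\[
K_q\defeq\max_k\sum_{t\ge0}(1-\mu\lambda_U)^{2t}\|B_t(k,\cdot)\|_q^2\le2\bar\tau .
\]

\begin{theorem}[Tracking the stochastic recursion]\label{thm:stoch}
Under the conditions of Theorem \ref{thm:main}, for all $k$ and $i$,
\begin{align}
\big(\E\|\w_{k,i}-\hat\w_i\|^2\big)^{1/2}&\le\hat\delta_i\defeq\mI_i+\mH_i+\kappa\mu\sigma\big(9\sqrt{K_q}+22\|p\|_q\sqrt T\big),\label{eq:st1}\\
\E\|\hat\w_i-\bar w_{c,i}\|^2&\le\mu\sigma^2\|p\|_q^2/\lambda_L.\label{eq:st2}
\end{align}
If, in addition, the aggregate $\bar f$ has a globally $\lambda_H$-Lipschitz Jacobian, then
\begin{equation}\label{eq:st3}
\big|\E\|\tilde\w_{k,i}\|^2-\|\tilde w_{c,i}\|^2\big|\le2\gamma_c^i\|\tilde w_{c,0}\|\Big(\hat\delta_i+\frac{\mu\lambda_H\sigma^2\|p\|_q^2}{\lambda_L^2}\Big)+\delta_i^2 .
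\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:stoch}.\end{IEEEproof}

For a primitive $A$ and a common initialization, the right side of \eqref{eq:st3} is $O(\mu)$ uniformly in time.

\subsection{Converse Results}

Fix a diffusion strategy with equal step-sizes, and fix $\lambda_L$ and $\lambda_U$. Call a step-size \emph{safe} if $\sup_{k,i}\|\tilde w_{k,i}\|\le2r_0$ for every noiseless problem, in any dimension, that satisfies Assumptions \ref{as:lip} and \ref{as:mono} and has $\zeta=0$ and a common initialization. Let $\mu^\star$ be the supremum of the numbers $\bar\mu$ such that all step-sizes in $(0,\bar\mu]$ are safe.

\begin{theorem}[Optimality]\label{thm:lower}
Consider diffusion strategies with equal step-sizes.
\begin{enumerate}
\item On every network, if $\kappa\ge100$, then
\[
\frac1{100\,\kappa\,\lambda_U(1+\tau)}\le\mu^\star\le\frac{37}{\lambda_U(1+\tau)}.
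\]
\item On every network, for every $\mu$ satisfying \eqref{eq:step} and all $\zeta_0,\sigma_v\ge0$, there is a scalar problem with $\zeta\le\zeta_0$ and $\alpha=0$ for which
\[
\max_k\lim_{i\to\infty}\E|\tilde\w_{k,i}|^2\ge\frac{\mu\sigma_v^2}{2\lambda_L}+\frac{\mu^2\tau^2\zeta_0^2}{36}.
\]
\item For every $\tau>0$, $\kappa\ge4$ and $\zeta\ge0$, there is a two-agent network with discrepancy $\tau$ and a noiseless scalar affine problem with the following properties. The recursion is unstable for $\mu>2\lambda_L/(\lambda_U^2\tau)$. Under \eqref{eq:step}, one agent has limiting error at least $\kappa\mu\tau\zeta$.
\item There is a problem with $M=2$, a common initialization, and updates that are linear near $w^o$, such that on every network, for $\mu=1/n$ and $n\ge2$,
\[
\E\|\tilde\w_{k,n}\|^2-\|\tilde w_{c,n}\|^2\ge\sqrt\mu/60.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:lower}.\end{IEEEproof}

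\subsection{Interpretation of Results}

Fix $\kappa\ge100$ and let $\alpha=0$. By Theorems \ref{thm:main} and \ref{thm:lower}, the largest safe step-size of diffusion is of order $1/(\lambda_U(1+\tau))$. Within the range \eqref{eq:step}, the worst-case steady-state MSE is of order
\[
\mu\sigma_v^2/\lambda_L+\mu^2\tau^2\zeta^2 .
\]
Both statements hold for each individual network, with constants that do not depend on the network. Part 3 of Theorem \ref{thm:lower} shows that the powers of $\kappa$ in \eqref{eq:step} and in the term $\kappa\mu\tau\zeta$ are optimal in the worst case over networks. Part 4 shows that the local smoothness condition in \cite[Assumption 5]{CS15} is not enough to remove the $\mu^{1/2}$ term.

The term $1/a$ cannot be omitted for the consensus strategy. Take two agents with self-weights $a<1/2$ and $s_k(w)=\lambda_Uw$. Then $\tau=1$, but the difference of the iterates is multiplied by $2a-1-\mu\lambda_U$ at each step, which is unstable for $\mu>2a/\lambda_U$. This is the type of instability identified by Tu and Sayed \cite{TS}.

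The two expressions in \eqref{eq:I} describe two ways of forgetting the initial disagreement. The second corresponds to the first transient phase of \cite{CS15}. The first shows that the disagreement also decays at the learning rate, however slowly the network averages. On the directed ring with $\mu$ of order $1/N$, learning takes place over order $N$ iterations, during which $|\lambda_2(A)|^i$ stays close to one. There is then no separate phase of agreement.

Finally, suppose $p_k=1/N$, the noise is uncorrelated across agents, and the initialization is common. Combining \eqref{eq:st1}, \eqref{eq:st2} and \eqref{eq:step} gives
\[
\big(\E\|\tilde\w_{k,i}\|^2\big)^{1/2}\le1.2\rho^ir_0+3.2\,\sigma\sqrt{\frac{\mu}{\lambda_LN}}+\kappa\mu\big(5\tau\zeta+9\sigma\sqrt{K_2}\big).
\]
In Example \ref{ex:ring} the matrix is circulant, and Parseval's identity gives $K_2\le N^{-1}\sum_{j=1}^{N-1}\sin^{-2}(\pi j/N)\le N/3$. For a horizon $n$, choose $\mu=2\log n/(\lambda_Ln)$. This satisfies \eqref{eq:step} once $n/\log n$ exceeds a constant multiple of $N$. With the problem constants fixed, every agent then has
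\[
\E\|\tilde\w_{k,n}\|^2=O\Big(\frac{\log n}{Nn}+\frac{N^2\log^2n}{n^2}\Big).
\]
The first term is the centralized one, and it dominates once $n/\log n\ge N^3$. Table \ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\caption{Orders of magnitude on the directed ring, up to logarithmic factors.}\label{tab}
\begin{tabular}{l|c|c|c}
\hline
&Step-size&Heterogeneity term in the MSE&Time to centralized rate\\\hline
Spectral-gap scaling \cite{Kol,POP}&$N^{-2}$&$\mu^2N^4\zeta^2$&$N^5$\\
Theorems \ref{thm:main} and \ref{thm:stoch}&$N^{-1}$&$\mu^2N^2\zeta^2$&$N^3$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

Every agent of a diffusion network follows the centralized learning curve as soon as the step-size is small relative to the inverse discrepancy. Neither a spectral gap nor monotonicity of the individual updates is needed. At a fixed large condition number, the resulting step-size range and steady-state error have the optimal order on every network. We have not determined the exact joint dependence on $\kappa$ and on an individual network, nor the optimal step-size range for every strategy with $A_0\ne I$.

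\appendices

\section{Properties of the Energy Functions}\label{app:energy}

\begin{lemma}[Basic properties]\label{lem:energy}
Let $u,u'\in\mathcal U_\epsilon$ with $\epsilon\le1/50$.
\begin{enumerate}
\item $\frac{25}{26}\|z\|^2\le V_u(z)\le\frac{25}{24}\|z\|^2$ and $\|x\|^2\le\frac{26}{25}W_u(x)$.
\item Every maximizer $y$ of $\Psi_u(z,\cdot)$ satisfies $\|y\|^2\ge\frac45V_u(z)$ and $\|y\|\le\frac{13}{12}\|z\|$.
\item If $(z,z')$ is an optimal split of $x$, then $W_u(x)\le\frac98V_u(z)$ and, for every $y$,
\begin{equation}\label{eq:slack}
\|y-x\|\le7\epsilon\|y\|+\tfrac32\sqrt{V_u(z)-\Psi_u(z,y)}.
\end{equation}
\item If $\bn$ has zero mean, then $\E W_u(x+\bn)\le W_u(x)+2\E\|\bn\|^2$.
\item $\sqrt{W_{u'}(x+e)}\le\sqrt{W_u(x)}+\sqrt2\|e\|+\sup_y\|u(y)-u'(y)\|$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Property 1.} Since $|y^Tu(y)|\le\epsilon\|y\|^2$, the maximum defining $V_u(z)$ is attained and lies between $\|z\|^2/(1+2\epsilon)$ and $\|z\|^2/(1-2\epsilon)$. The function $V_u$ is finite and convex, hence continuous, so an optimal split exists. The bound on $W_u$ follows from $\|z\|^2+\|z'\|^2\ge2\|x\|^2$.

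\emph{Property 2.} For any $y$, let $r=\|y-z\|$ and $D=V_u(z)-\Psi_u(z,y)\ge0$. Then
\[
D\ge\Psi_u(z,z)-\Psi_u(z,y)=r^2-2\big[y^Tu(y)-z^Tu(z)\big]\ge r^2-2\epsilon r(\|y\|+\|z\|).
\]
Solving this quadratic inequality gives
\begin{equation}\label{eq:r}
r\le2\epsilon(\|y\|+\|z\|)+\sqrt D.
\end{equation}
At a maximizer $D=0$, and $2\epsilon\le1/25$ yields
\begin{equation}\label{eq:max}
\tfrac{12}{13}\|z\|\le\|y\|\le\tfrac{13}{12}\|z\|,\qquad\|y-z\|\le\tfrac{25}6\epsilon\|z\|.
\end{equation}
Hence $\|y\|^2\ge\frac{144}{169}\cdot\frac{24}{25}V_u(z)\ge\frac45V_u(z)$.

\emph{Property 3.} Let $b=z'-z$ and $z_t=z+tb$ for $t>0$, and let $y_t$ maximize $\Psi_u(z_t,\cdot)$. Then $V_u(z_t)\le V_u(z)+2t\,y_t^Tb$. Comparing the optimal split with $(z_t,z'-tb)$ and dividing by $t$, we get
\[
0\le2(y_t-z')^Tb+t\|b\|^2=2(y_t-z_t)^Tb-(2-3t)\|b\|^2 .
\]
Apply \eqref{eq:max} at $z_t$ and let $t\to0$. This gives $\|z'-z\|\le\frac{25}6\epsilon\|z\|\le\frac1{12}\|z\|$. Therefore
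\[
W_u(x)\le\tfrac12\big(1+\tfrac{169}{144}\cdot\tfrac{26}{25}\big)V_u(z)\le\tfrac98V_u(z).
\]
For general $y$, inequality \eqref{eq:r} and $\|z\|\le\|y\|+r$ give $r\le\frac{25}{24}(4\epsilon\|y\|+\sqrt D)$. Since $\|x-z\|=\|b\|/2\le\frac{25}{12}\epsilon(\|y\|+r)$,
\[
\|y-x\|\le\tfrac{25}{24}r+\tfrac{25}{12}\epsilon\|y\|\le7\epsilon\|y\|+\tfrac32\sqrt D.
\]

\emph{Property 4.} Use the split $(z,z'+2\bn)$ of $x+\bn$ and take expectations.

\emph{Property 5.} Let $h=\sup_y\|u(y)-u'(y)\|$, and let $y$ maximize $\Psi_{u'}(z,\cdot)$. Then $V_{u'}(z)\le V_u(z)+2h\|y\|$, and $\|y\|\le\sqrt{2V_u(z)}$ by Properties 1 and 2. Thus $\sqrt{V_{u'}(z)}\le\sqrt{V_u(z)}+\sqrt2h$. Now use the split $(z,z'+2e)$ and the triangle inequality in $\R^2$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:tau}}\label{app:tau}

\emph{Part 1.} Let $b\in[-1,1]^N$. The vector $B_0b$ has entries in $[-2,2]$, and $\theta^TB_0b=0$. By irreducibility, $(I-P)U=B_0b$ has a solution $U$ that vanishes at the given state. By optional stopping, $U_k$ is the expected sum of $B_0b$ along the chain started at $k$, before it hits that state. Hence $|U_k|\le2h$. Since $B_t=P^tB_0$, we have $C_ib=(I-P^i)U$, whose entries are at most $4h$ in magnitude.

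\emph{Part 2.} We have $C_t+P^tC_i=C_{i+t}=C_i+P^iC_t$. By \eqref{eq:C}, it follows that
\[
C_i=B_{t-1}SR\,C_i+(I-P^i)C_t,\qquad t\ge1.
\]
Average over $t=1,\ldots,n$, take norms, and take the supremum over $i$.

\emph{Part 3.} Since $B_t=(P^t-\one\theta^T)Q$, we have $\|B_t\|_\infty\le\min\{2,\sqrt N\varsigma^t\}$. Split the sum at $t=\lceil\log N/(2(1-\varsigma))\rceil$.

\section{Proof of Lemma \ref{lem:contr}}\label{app:contr}

By \eqref{eq:step}, all $u_k$ and $u_k^+$ lie in $\mathcal U_\epsilon$ with $\epsilon=2\mu\tau\lambda_U\le1/50$, and $\mu\lambda_L\le1/100$. Let $(z_l,z_l')$ be an optimal split of $x_l$ for $u_l$. Write
\[
V_l=V_{u_l}(z_l),\qquad D_l(y)=V_l-\Psi_{u_l}(z_l,y)\ge0.
\]
We split $x^+$ into $z^+=Pz-2\mu Qg(Rx)$ and $Pz'$. By the recursion for $C_i$ in \eqref{eq:C}, for every $y\in\R^M$,
\[
z_k^++u_k^+(y)=\sum_lP(k,l)\big[z_l+u_l(y)\big]+2\mu\sum_lQ(k,l)\big[g_l(y)-g_l((Rx)_l)\big]-2\mu\sum_l\pi_lg_l(y).
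\]
In the last sum all maps are evaluated at the same point, so aggregate monotonicity applies. Also $\|y-(Rx)_l\|\le\sum_mR(l,m)\|y-x_m\|$. Therefore
\begin{equation}\label{eq:key}
\Psi_{u_k^+}(z_k^+,y)\le\sum_lP(k,l)\big[V_l-D_l(y)\big]+4\mu\lambda_U\|y\|\sum_l(QR)(k,l)\|y-x_l\|-4\mu\lambda_L\|y\|^2 .
\end{equation}
By \eqref{eq:slack}, Young's inequality and \eqref{eq:step},
\begin{align*}
4\mu\lambda_U\|y\|\,\|y-x_l\|&\le56\mu^2\lambda_U^2\tau\|y\|^2+6\mu\lambda_U\|y\|\sqrt{D_l(y)}\\
&\le aD_l(y)+\mu^2\lambda_U^2(56\tau+9/a)\|y\|^2\ \le\ aD_l(y)+\mu\lambda_L\|y\|^2 .
\end{align*}
Because $P\succeq aQR$, the terms $D_l(y)$ have a nonpositive total in \eqref{eq:key}. Hence
\[
\Psi_{u_k^+}(z_k^+,y)\le\sum_lP(k,l)V_l-3\mu\lambda_L\|y\|^2.
\]
Choose $y$ to maximize the left side. Property 2 of Lemma \ref{lem:energy} gives
\[
V_{u_k^+}(z_k^+)\le\frac{\sum_lP(k,l)V_l}{1+\frac{12}5\mu\lambda_L}\le\big(1-\tfrac94\mu\lambda_L\big)\sum_lP(k,l)V_l .
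\]
By convexity, $\|(Pz')_k\|^2\le\sum_lP(k,l)\|z_l'\|^2$. Averaging the last two bounds yields
\[
W_{u_k^+}(x_k^+)\le\sum_lP(k,l)\big[W_{u_l}(x_l)-\tfrac98\mu\lambda_LV_l\big].
\]
Property 3 of Lemma \ref{lem:energy} completes the proof.

\section{Proof of Lemma \ref{lem:pert}}\label{app:pert}

Define $g_{l,j}(y)=f_l(\bc_j+y)-f_l(\bc_j)$. For each $j$, these maps are $\mF_j$-measurable and satisfy the hypotheses of Lemma \ref{lem:contr}. Moreover,
\begin{equation}\label{eq:gdiff}
\sup_y\|g_{l,j}(y)-g_{l,j-1}(y)\|\le2\lambda_U\|\bc_j-\bc_{j-1}\|.
\end{equation}
Let $g_{\cdot,j}$ be the corresponding block map, and let $\bx_j=\bd_j+\mu C_jf(\bc_j)$. Then $\nrm{\bx_j-\bd_j}\le\mu\tau G_j$. By \eqref{eq:C} and \eqref{eq:d},
\[
\bx_j=\bx_j^++\bn_j+\be_j',\qquad \bx_j^+=P\bx_{j-1}-\mu Qg_{\cdot,j-1}(R\bx_{j-1}),
\]
where
\[
\be_j'=\be_j+\mu Q\big[g_{\cdot,j-1}(R\bx_{j-1})-g_{\cdot,j-1}(R\bd_{j-1})\big]+\mu C_j\big[f(\bc_j)-f(\bc_{j-1})\big].
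\]
Consequently, $\nrm{\be_j'}\le\nrm{\be_j}+\mu\tau\lambda_U(\mu G_{j-1}+\nrm{\bc_j-\bc_{j-1}})$. Set
\[
u_{k,j}=2\mu\sum_lC_j(k,l)g_{l,j},\qquad u_{k,j}^+=2\mu\sum_lC_j(k,l)g_{l,j-1},\qquad m_j^2=\max_k\E W_{u_{k,j}}(\bx_{k,j}).
\]
Both $u_{k,j}^+$ and $\bx_j^+$ are $\mF_{j-1}$-measurable. Property 4 of Lemma \ref{lem:energy}, applied conditionally on $\mF_{j-1}$, and Lemma \ref{lem:contr} give, for $j\le i$,
\[
\E W_{u_{k,j}^+}(\bx_{k,j}^++\bn_{k,j})\le(1-\mu\lambda_L)m_{j-1}^2+2\nu^2.
\]
Property 5, inequality \eqref{eq:gdiff} and Minkowski's inequality then give
\[
m_j\le\sqrt{(1-\mu\lambda_L)m_{j-1}^2+2\nu^2}+h_j,\qquad h_j=\sqrt2\nrm{\be_j'}+4\mu\tau\lambda_U\nrm{\bc_j-\bc_{j-1}}.
\]
Let $m_*=\nu\sqrt{2/(\mu\lambda_L)}$. For $t\ge0$ we have $\sqrt{(1-\mu\lambda_L)(m_*+t)^2+2\nu^2}\le m_*+\rho t$. Since $C_0=0$, we have $m_0=\Delta_0$, and induction yields
\[
m_i\le m_*+\rho^i\Delta_0+\sum_{j=1}^i\rho^{i-j}h_j.
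\]
By Property 1, $\nrm{\bd_i}\le1.02\,m_i+\mu\tau G_i$. As $1.02\sqrt2\le2$ and $1.02(4+\sqrt2)\le6$, this proves \eqref{eq:pert} with $2\rho^i\Delta_0$ in place of $\mI_i$.

For the other term in \eqref{eq:I}, apply this bound to $\bd_j-P^j\bd_0$. That sequence starts at zero and satisfies \eqref{eq:d} with $\nrm{\be_j}$ increased by at most $\mu\lambda_U\Delta_{j-1}$.

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:general}}\label{app:main}

Let $\sigma_{[n]}$ be defined like $\sigma$, with the supremum restricted to times $1\le i\le n$, and let $\sigma_{[0]}=0$. Write $\vartheta_n=\sigma_{[n]}\sqrt{\mu/\lambda_L}$ and $Z_n=\max_{i\le n}\nrm{\w_i-w^o}$. These numbers are finite. Assumption \ref{as:noise} and the step-size condition give
\begin{equation}\label{eq:boot}
\sigma_{[n+1]}\le\sigma_v+\sqrt\alpha(\|w^o\|+Z_n),\qquad\sqrt\alpha\,\vartheta_n\le\sigma_{[n]}/10.
\end{equation}

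\emph{Theorem \ref{thm:main}.} Apply Lemma \ref{lem:pert} with $\bc_j=w^o$ and $\nu=\mu\sigma_{[n]}$. By \eqref{eq:sums} and \eqref{eq:step},
\begin{equation}\label{eq:Z}
Z_n\le2r_0+2\vartheta_n+(1+4\kappa)\mu\tau\zeta\le2r_0+2\vartheta_n+0.05\,\zeta/\lambda_U.
\end{equation}
Thus \eqref{eq:boot} gives $\sigma_{[n+1]}\le2\sigma_0+0.2\sigma_{[n]}$, and $\sigma\le4\sigma_0$ follows by induction.

Next apply Lemma \ref{lem:pert} with $\bc_j=\bar w_{c,j}$ and $\nu=\mu\sigma$. Here
\begin{equation}\label{eq:Gc}
G_j\le\zeta+\lambda_U\gamma_c^j\|\tilde w_{c,0}\|,\qquad\|\bc_j-\bc_{j-1}\|\le\mu\lambda_U\gamma_c^{j-1}\|\tilde w_{c,0}\|.
\end{equation}
By \eqref{eq:sums}, these bounds contribute at most
\begin{equation}\label{eq:H}
(1+4\kappa)\mu\tau\zeta+(1+16.8\kappa)\mu\tau\lambda_U\|\tilde w_{c,0}\|\rho^i\le\mH_i
\end{equation}
to \eqref{eq:pert}. This proves \eqref{eq:main1}. Inequality \eqref{eq:main2} follows from the identity
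\begin{equation}\label{eq:id}
\E\|\tilde\w_{k,i}\|^2-\|\tilde w_{c,i}\|^2=\E\|\w_{k,i}-\bar w_{c,i}\|^2-2\tilde w_{c,i}^T\,\E(\w_{k,i}-\bar w_{c,i}).
\end{equation}

\emph{Theorem \ref{thm:general}.} Replacing $(Q,S,R)$ by $(Q,I,SR)$ preserves $P$, $\pi$ and $\tau$, and makes $a=1$. Since $1+\tau\le\bar T$, Lemma \ref{lem:pert} applies to the new triple. Recursion \eqref{eq:global} is the recursion for that triple, with the same noise and the additional perturbation
\[
\be_j=\mu Q[f(SR\w_{j-1})-f(R\w_{j-1})].
\]
We have $\nrm{\be_j}\le2\mu\lambda_U\omega_{j-1}$, where $\omega_j=\nrm{\w_j-\one\theta^T\w_j}$. Unrolling \eqref{eq:global} gives
\[
\w_j-\one\theta^T\w_j=(P^j-\one\theta^T)w_0-\mu\sum_{t<j}B_t\big[f(R\w_{j-1-t})+\bv_{j-t}\big].
\]
The noise terms at different times are orthogonal, and $\sum_t\|B_t\|_\infty^2\le2\bar\tau$. So, for $j\le n$,
\[
\omega_j\le\Delta_j+\mu\bar\tau(\zeta+\lambda_UZ_n)+\mu\sigma_{[n]}\sqrt{2\bar\tau}.
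\]
By \eqref{eq:C}, $\sum_j\Delta_j\le(2+\bar\tau)r_0$. The step-size condition gives $\kappa\mu\bar T\lambda_U\le0.01$ and $\kappa\mu\sqrt{\bar T}\le0.1\sqrt{\mu/\lambda_L}$. For $i\le n$, the perturbation therefore adds at most
\[
X_n=8\kappa\mu\bar T(\zeta+\lambda_Ur_0+\lambda_UZ_n)+1.14\,\vartheta_n
\]
to \eqref{eq:pert}, for both choices of $\bc_j$ above. Adding $X_n$ to \eqref{eq:Z} and solving for $Z_n$ gives
\[
Z_n\le2.5(r_0+\zeta/\lambda_U)+3.5\,\vartheta_n.
\]
By \eqref{eq:boot}, $\sigma_{[n+1]}\le2.5\sigma_0+0.35\sigma_{[n]}$, so $\sigma\le4\sigma_0$. Substituting the bound on $Z_n$ shows that $X_n\le28\kappa\mu\bar T(\zeta+\lambda_Ur_0)+2\sigma\sqrt{\mu/\lambda_L}$, as required.

\section{Proof of Theorem \ref{thm:stoch}}\label{app:stoch}

Let $\sigma_c=\sigma\|p\|_q$, so that $\nrm{\pi^T\bv_i}\le\sigma_c$. The noise is a martingale difference, and hence
\[
\E\|\hat\w_i-\bar w_{c,i}\|^2\le\gamma_c^2\,\E\|\hat\w_{i-1}-\bar w_{c,i-1}\|^2+\mu^2\sigma_c^2.
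\]
Since $1-\gamma_c^2\ge\mu\lambda_L$, this proves \eqref{eq:st2}.

Introduce two filtered noise processes, both started at zero:
\[
\bm\xi_i=(1-\mu\lambda_U)P\bm\xi_{i-1}-\mu B_0\bv_i,\qquad
\bm\eta_i=(1-1/T)\bm\eta_{i-1}-\mu\pi^T\bv_i.
\]
By orthogonality in time, $\nrm{\bm\xi_i}\le\Xi\defeq\mu\sigma\sqrt{K_q}$ and $\nrm{\bm\eta_i}\le Y\defeq\mu\sigma_c\sqrt T$. Set $\bc_i=\hat\w_i-\bm\eta_i$ and $\bd_i=\w_i-\hat\w_i-\bm\xi_i$. The noise cancels in the recursion for $\bd_i$:
\[
\bd_i=P\bd_{i-1}+\mu\lambda_UP\bm\xi_{i-1}-\mu\big[Qf(\bc_{i-1}+\bm\eta_{i-1}+R\bm\xi_{i-1}+R\bd_{i-1})-\bar f(\bc_{i-1}+\bm\eta_{i-1})\big].
\]
This is \eqref{eq:d} with $\bn_i=0$ and $\nrm{\be_i}\le2\mu\lambda_U(\Xi+Y)$. Moreover,
\[
\bc_j-\bc_{j-1}=-\mu\bar f(\hat\w_{j-1})+\bm\eta_{j-1}/T.
\]
Condition \eqref{eq:step} implies $\mu\tau\lambda_U\sigma_c\sqrt{\mu/\lambda_L}\le0.1Y$ and $\mu\tau\lambda_U\le0.01$. Together with \eqref{eq:st2}, this gives
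\begin{align*}
\mu\tau G_j&\le\mu\tau\big(\zeta+\lambda_U\gamma_c^j\|\tilde w_{c,0}\|\big)+0.11Y,\\
\tau\nrm{\bc_j-\bc_{j-1}}&\le\mu\tau\lambda_U\gamma_c^{j-1}\|\tilde w_{c,0}\|+1.1Y.
\end{align*}
The first terms on the right are those of \eqref{eq:Gc}. By Lemma \ref{lem:pert}, \eqref{eq:sums} and \eqref{eq:H},
\[
\nrm{\bd_i}\le\mI_i+\mH_i+0.11Y+4\kappa(2\Xi+2Y+0.11Y+3.3Y).
\]
Adding $\nrm{\bm\xi_i}\le\Xi$ proves \eqref{eq:st1}.

For \eqref{eq:st3}, let $b_i=\E\hat\w_i-\bar w_{c,i}$. The Jacobian of $x\mapsto x-\mu\bar f(x)$ has norm at most $\gamma_c$. Taylor expansion at $\bar w_{c,i-1}$ and \eqref{eq:st2} give
\[
\|b_i\|\le\gamma_c\|b_{i-1}\|+\frac{\mu\lambda_H}2\cdot\frac{\mu\sigma_c^2}{\lambda_L},\qquad\text{so}\qquad\|b_i\|\le\frac{\mu\lambda_H\sigma_c^2}{\lambda_L^2}.
\]
Now use $\|\E(\w_{k,i}-\bar w_{c,i})\|\le\hat\delta_i+\|b_i\|$ and \eqref{eq:main1} in \eqref{eq:id}.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

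Here $S=I$, $P=QR$, $p=\pi$ and $T=1+\tau$. We use the following observation twice. If $X\one=0$, then there are an index $k$ and a vector $b$ with
\begin{equation}\label{eq:sign}
b\in[-1,1]^N,\qquad\pi^Tb=0,\qquad(Xb)_k=\tfrac12\|X\|_\infty.
\end{equation}
Indeed, let $b'$ be the sign vector of a row with largest absolute sum, and take $b=(b'-\one\pi^Tb')/2$.

\emph{Part 1.} The lower bound is \eqref{eq:Z} with zero noise and $\zeta=0$.

For the upper bound, suppose first that $\tau<1800$. Give all agents the update $s(w)=\lambda_Lw+(\lambda_U^2-\lambda_L^2)^{1/2}Jw$, where $J$ rotates the plane by a right angle. The squared error is multiplied by $1-2\mu\lambda_L+\mu^2\lambda_U^2$ at each step. Hence $\mu^\star\le2\lambda_L/\lambda_U^2\le0.02/\lambda_U\le37/(\lambda_UT)$.

Now let $\tau\ge1800$ and $\mu=18/(\lambda_U\tau)$, so that $\mu\lambda_U\le0.01$. Part 2 of Lemma \ref{lem:tau} with $n=\lceil\tau\rceil$ provides $t\le2\tau$ with $\|C_t\|_\infty\ge\tau/3$. Apply \eqref{eq:sign} to $C_t$, and set
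\[
s_l(w)=h_lw,\qquad h_l=\lambda_L-\tfrac12\lambda_Ub_l,\qquad w_{l,0}=1.
\]
Then $|h_l|\le\lambda_U$, $\pi^Th=\lambda_L$, $w^o=0$ and $\zeta=0$. All iterates are positive. With logarithms taken entrywise, concavity gives
\[
\log w_i\succeq P\log w_{i-1}+Q\log(\one-\mu h).
\]
Iterate this inequality and use $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$:
\[
\log w_{k,t}\ge\tfrac12\mu\lambda_U(C_tb)_k-t\mu\lambda_L-t\mu^2\lambda_U^2\ge\mu\lambda_U\tau\big(\tfrac1{12}-0.02-0.02\big)>\log2 .
\]
So this step-size is not safe, and $\mu^\star\le18/(\lambda_U\tau)\le37/(\lambda_UT)$.

\emph{Part 2.} Let $\varrho=1-\mu\lambda_L$ and $X=\sum_{t\ge0}\varrho^tB_t$. Then $B_0=(I-P)X+\mu\lambda_LPX$ and $\theta^TX=0$. Multiplying by $P^t$, summing over $t<i$ and using \eqref{eq:C}, we obtain
\[
C_i=(I-P^i)X+\mu\lambda_LC_iRX.
\]
Since $\mu\lambda_L\tau\le1$, it follows that $\|X\|_\infty\ge\tau/3$. Apply \eqref{eq:sign} to $X$, and let $s_l(w)=\lambda_Lw-\zeta_0b_l$, so that $w^o=0$. Give all agents the same noise $\sigma_v\bm\varepsilon_i$, where the $\bm\varepsilon_i$ are independent uniform signs. Then
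\[
\w_i=\varrho P\w_{i-1}+\mu\zeta_0Qb-\mu\sigma_v\bm\varepsilon_i\one.
\]
The mean of $\w_{k,i}$ tends to $\mu\zeta_0(Xb)_k\ge\mu\tau\zeta_0/6$. Its variance tends to $\mu^2\sigma_v^2/(1-\varrho^2)\ge\mu\sigma_v^2/(2\lambda_L)$.

\emph{Part 3.} Use ATC diffusion with the symmetric $2\times2$ stochastic matrix whose second eigenvalue is $\ell=\tau/(1+\tau)$. Then $B_t=\ell^{t+1}(I-\frac12\one\one^T)$, so the discrepancy is $\ell/(1-\ell)=\tau$. Let $\lambda'=\lambda_U-\lambda_L$ and
\[
s_1(w)=(\lambda_L+\lambda')w-\zeta,\qquad s_2(w)=(\lambda_L-\lambda')w+\zeta.
\]
In the coordinates $w_1=m+d$ and $w_2=m-d$, one step is
\[
m^+=(1-\mu\lambda_L)m-\mu\lambda'd,\qquad d^+=\ell\big[(1-\mu\lambda_L)d-\mu\lambda'm+\mu\zeta\big].
\]
The characteristic polynomial of the linear part, evaluated at one, equals $\mu\lambda_L(1-\ell)(1-\chi)$, where $\chi=\mu\tau\lambda_U(\lambda_U-2\lambda_L)/\lambda_L$. If $\mu>2\lambda_L/(\lambda_U^2\tau)$, then $\chi>1$, so there is a real eigenvalue larger than one.

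Under \eqref{eq:step}, we have $0<\chi<1$, and the linear part is stable by Theorem \ref{thm:main} applied with $\zeta=0$. The fixed point is $d=\mu\tau\zeta/(1-\chi)$, $m=-\lambda'd/\lambda_L$. There, $|w_2-w^o|=\kappa d\ge\kappa\mu\tau\zeta$.

\emph{Part 4.} Write $w=(x,y)$. Give every agent the initial value $(8,0)$, the same noise $(0,\bm\varepsilon_i)$, and the update
\[
s(x,y)=\big(x-\tfrac12\min\{|y|,\max(x-1,0)\},\ y\big).
\]
The assumptions hold with $\lambda_L=1/2$ and $\lambda_U=3/2$, and $s$ is the identity near $w^o=0$. All agents have the same iterate $(\bm x_i,\bm y_i)$. The reference is $(\bar x_i,0)$, with $\bar x_i=8(1-\mu)^i$.

For $i\le n$ we have $(1-\mu)^i\ge1/4$, $|\bm y_i|\le1$ and $\bm x_i\ge\bar x_i\ge2$. The minimum in $s$ therefore equals $|\bm y_i|$, and
\[
\E\bm x_n-\bar x_n\ge\frac\mu8\sum_{j<n}\E|\bm y_j|.
\]
The variable $\bm y_j$ is a weighted sum of independent signs, with $\E\bm y_j^2\ge j\mu^2/16$ and $\E\bm y_j^4\le3(\E\bm y_j^2)^2$. H\"older's inequality gives $\E|\bm y_j|\ge(\E\bm y_j^2/3)^{1/2}\ge\mu\sqrt j/7$. Since $\sum_{j<n}\sqrt j\ge\frac23(n/2)^{3/2}$,
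\[
\E\|\tilde\w_{k,n}\|^2-\|\tilde w_{c,n}\|^2\ge2\bar x_n(\E\bm x_n-\bar x_n)\ge\frac{\mu^2}{14}\cdot\frac23\Big(\frac n2\Big)^{3/2}\ge\frac{\sqrt\mu}{60}.
\]

\end{document}
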